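# Douglas–Rachford Splitting Without Constraint Qualification, and the Value It Finds in a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ and $g$ be proper lower semicontinuous convex functions on a Hilbert space whose domains meet. If $p=\inf(f+g)$ is finite, the inequality $f+g\ge p$ has an asymptotic dual certificate, even in the presence of a duality gap (Dinh et al., *Set-Valued Var Anal* 18:423–445, 2010). We show that the Cesàro means of the Douglas–Rachford objective values tend to $p$ if and only if this certificate can be taken to be a sequence with multipliers $o(\sqrt n)$ and residuals $o(1/\sqrt n)$ (Theorem 1). For semialgebraic $f$ and $g$ on a Euclidean space, we prove that the objective values themselves always converge, possibly to $-\infty$, and we compute the limit from the step size and a convex function of one variable (Theorem 3). The proof uses an expansion of the orbits in fractional powers of $n$ (Theorem 2). As an application, we disprove the conjecture of Ryu, Liu and Yin that the method fails whenever there is a duality gap. For semidefinite programs whose primal and dual systems are feasible and have singularity degree at most one, every number strictly inside the gap is the limit for some step size.

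**Keywords** Convex inequalities · Asymptotic multipliers · Duality gap · Douglas–Rachford splitting · Semialgebraic functions · Semidefinite programming

**Mathematics Subject Classifications (2020)** Primary 90C25 · 90C46; Secondary 47H09 · 49N15 · 90C22

## 1 Introduction

Let $f$ and $g$ be proper lower semicontinuous convex functions on a real Hilbert space $X$ whose domains meet. The primal and dual values are

$$p=\inf_{a\in X}\,(f(a)+g(a)),\qquad d=\sup_{a^*\in X}\,(-f^*(a^*)-g^*(-a^*)).$$

For finite $p$, Dinh, Goberna, López and Volle [8, Theorem 2] transcribe the inequality $f+g\ge p$, with no constraint qualification (CQ), as the existence of a net satisfying

$$f^*(a_i^*)+g^*(b_i^*)\le -p+\varepsilon_i,\qquad a_i^*+b_i^*\to0\ \text{weakly},\qquad \varepsilon_i\to0_+ . \tag{$\star$}$$

Thus asymptotic multipliers reach the primal value even when $d<p$. We ask when the standard splitting method finds such multipliers, and which value it finds when it does not.

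The Douglas–Rachford method [13], with step size $\gamma>0$ and starting point $z_0$, is

$$x_n=\operatorname{prox}_{\gamma f}z_n,\qquad y_n=\operatorname{prox}_{\gamma g}(2x_n-z_n),\qquad z_{n+1}=z_n+y_n-x_n. \tag{DR}$$

Its objective values are $P_n=f(x_n)+g(y_n)$. The classical theory assumes that a primal-dual solution exists. Ryu, Liu and Yin [18] showed, in finite dimensions, that $p=d\in\mathbb R$ is enough for $x_n-y_n\to0$ and for the Cesàro means of $P_n$ to tend to $p$. They conjectured that strong duality is also necessary, in the sense that the iterates cannot be asymptotically feasible and optimal when $d<p$.

We show that the method is governed by points of size $t$ that violate the constraint $a=b$ by $1/t$. For $t,\sigma>0$ put

$$\varphi_t(\sigma)=\inf\{f(a)+g(b):\ \|b\|\le\sigma t,\ \|a-b\|\le\sigma/t\}. \tag{1.1}$$

For semialgebraic data in finite dimensions, the *gap profile* $\Phi(\sigma)=\lim_{t\to\infty}\varphi_t(\sigma)$ exists. Our main result says that, for such data, either $\Phi\equiv-\infty$ and $P_n\to-\infty$, or

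$$\lim_{n\to\infty}P_n=\Phi(\sigma_\gamma),\qquad\text{where}\quad \sigma_\gamma=\operatorname*{argmin}_{\sigma\ge0}\{\gamma\Phi(\sigma)+\sigma^2\}. \tag{1.2}$$

Here $\Phi(0)=\Phi(0_+)$. Neither solutions, nor multipliers, nor strong duality are assumed. To our knowledge, neither the existence nor the value of this limit was known in the presence of a gap.

Section 2 fixes the notation. Section 3 gives the exact condition, in any Hilbert space, under which the means of $P_n$ tend to a finite $p$. Section 4 expands the orbits of semialgebraic firmly nonexpansive mappings, and Section 5 proves (1.2). Sections 6 and 7 apply the results to the proximal method of multipliers and to semidefinite programming, and each contains a counterexample to the conjecture. Related work is discussed next to the corresponding results.

## 2 Preliminary Notions

We identify $X$ with its dual. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, and $i_A$ for the indicator function of a set $A$. Throughout,

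$$f,g\in\Gamma(X),\qquad \operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset .$$

Put $\mathcal P(a,b)=f(a)+g(b)$ and $\mathcal D(a^*,b^*)=-f^*(a^*)-g^*(b^*)$. The Young–Fenchel inequality gives

$$\mathcal P(a,b)-\mathcal D(a^*,b^*)\ \ge\ \langle a^*,a-b\rangle+\langle a^*+b^*,b\rangle, \tag{2.1}$$

with equality if $a^*\in\partial f(a)$ and $b^*\in\partial g(b)$. Consequently

$$\mathcal D(a^*,b^*)\le\varphi_t(\sigma)+\sigma\big(\|a^*\|/t+t\|a^*+b^*\|\big). \tag{2.2}$$

The function $\varphi_t$ is convex and nonincreasing, and $\varphi_t(\sigma)$ is finite for large $t$. Taking $b^*=-a^*$ in (2.2) and $a=b$ in (1.1), we get

$$d\le\liminf_{t\to\infty}\varphi_t(\sigma)\le\limsup_{t\to\infty}\varphi_t(\sigma)\le p. \tag{2.3}$$

For $z\in X$ define

$$x(z)=\operatorname{prox}_{\gamma f}z,\qquad x^*(z)=\frac{z-x(z)}{\gamma}\in\partial f(x(z)),$$

$$y(z)=\operatorname{prox}_{\gamma g}(2x(z)-z),\qquad y^*(z)=\frac{2x(z)-z-y(z)}{\gamma}\in\partial g(y(z)).$$

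Set $r=x-y$, $T=I-r$, $P=\mathcal P(x,y)$ and $D=\mathcal D(x^*,y^*)$, so that $z_{n+1}=Tz_n$. A subscript $n$ denotes evaluation at $z_n$. A bar denotes a Cesàro mean, as in $\bar P_n=\frac1n\sum_{j<n}P_j$.

The iteration for $(f,g,\gamma)$ is the iteration for $(\gamma f,\gamma g,1)$. This change multiplies $x^*,y^*,P,D,p,d$ and $\varphi_t$ by $\gamma$. **We therefore take $\gamma=1$ in the rest of this section, in Lemmas 1 and 2, and in the proofs of Theorems 1 and 3.**

The mappings $x,y,x^*,y^*$ are then nonexpansive, and $T$ is firmly nonexpansive [3, 13]:

$$\|Tz-Tw\|^2+\|r(z)-r(w)\|^2\le\|z-w\|^2. \tag{2.4}$$

In particular, $r$ is monotone and $\|r_n\|=\|z_n-z_{n+1}\|$ is nonincreasing. The definitions give $r=x^*+y^*$ and $T=y+x^*=x-y^*$. Since $z_{n+1}=x_{n+1}+x^*_{n+1}$, it follows that

$$x_{n+1}-y_n=x_n^*-x_{n+1}^*,\qquad x_{n+1}^*+y_n^*=x_n-x_{n+1}. \tag{2.5}$$

The equality case of (2.1) reads

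$$D(z)-P(z)=-\langle r(z),Tz\rangle=\tfrac12\big(\|Tz\|^2-\|z\|^2+\|r(z)\|^2\big). \tag{2.6}$$

A subset of a Euclidean space is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A mapping is semialgebraic if its graph is, and an extended real-valued function is semialgebraic if its epigraph is. We use three standard facts [5].

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers conjugates, proximal mappings and marginal functions.
- **(S2)** The graph of a real-valued semialgebraic function lies in the zero set of a nonzero polynomial.
- **(S3)** As $t\to\infty$, a real-valued semialgebraic function of $t$ is either eventually zero, or asymptotic to $ct^\beta$ with $c\neq0$ and $\beta\in\mathbb Q$. In the latter case its derivative is $O(t^{\beta-1})$.

By (S3), a semialgebraic curve that is $O(t^\beta)$, with $\beta\in\mathbb Q$, equals $ct^\beta+O(t^{\beta-\delta})$ for some vector $c$ and some $\delta>0$.

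## 3 Dual Approach to the Douglas–Rachford Iteration

Put $c_0=1+\|z_0\|+\|y(0)\|+\|x^*(0)\|$ and

$$\mu_n=\frac{c_0+\max_{j\le n}\|z_j\|}{\sqrt n}.$$

Since $\bar x_n-\bar y_n=\bar x_n^*+\bar y_n^*=(z_0-z_n)/n$, we have

$$\max\{\|\bar y_n\|,\|\bar x_n^*\|\}\le\mu_n\sqrt n,\qquad \|\bar x_n-\bar y_n\|=\|\bar x_n^*+\bar y_n^*\|\le\mu_n/\sqrt n. \tag{3.1}$$

**Lemma 1** *For all $n\ge1$, $\sigma>0$ and $a\in\operatorname{dom}f\cap\operatorname{dom}g$,*

$$\varphi_{\sqrt n}(\mu_n)\le\bar P_n,\qquad \bar D_n\le\mathcal D(\bar x_n^*,\bar y_n^*)\le\varphi_{\sqrt n}(\sigma)+2\sigma\mu_n, \tag{3.2}$$

$$\bar D_n-\bar P_n\ge\frac{\|z_n\|^2-\|z_0\|^2}{2n}+\frac{\|r_n\|^2}2, \tag{3.3}$$

$$\bar P_n+\frac{\|z_n-a\|^2-\|z_0-a\|^2}{2n}\le f(a)+g(a). \tag{3.4}$$

*Proof* Jensen's inequality, (3.1) and (2.2) give (3.2). Averaging (2.6) gives (3.3). By (2.1) with $b=a$,

$$D_j\le f(a)+g(a)-\langle r_j,a\rangle. \tag{3.5}$$

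Averaging (3.5) and using (3.3) gives (3.4). □

**Lemma 2** *If $\liminf_{t\to\infty}\varphi_t(1)>-\infty$, then $(\mu_n)$ is bounded.*

*Proof* Fix $a\in\operatorname{dom}f\cap\operatorname{dom}g$. For large $t$, $\varphi_t(1)$ is bounded below and $\varphi_t(1/2)\le f(a)+g(a)$. By convexity and monotonicity there is $C$ such that $\varphi_t(\sigma)\ge-C(1+\sigma)$ for all $\sigma>0$ and all large $t$. Then (3.2) and (3.4) yield, for large $n$,

$$\|z_n-a\|^2/n\le C'(1+\mu_n).$$

At the indices where $\|z_n\|=\max_{j\le n}\|z_j\|$ we have $\|z_n-a\|\ge\mu_n\sqrt n-c_0-\|a\|$. Hence $\mu_n$ is bounded along these indices. At every other index $n\ge2$ we have $\mu_n\le\mu_{n-1}$. □

**Theorem 1 (Characterization of convergence in the mean to the primal value)** *Assume that $p\in\mathbb R$. The following statements are equivalent:*

- (a) *$\bar P_n\to p$ for some $\gamma>0$ and some $z_0$;*
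- (b) *$x_n-y_n\to0$, $\bar P_n\to p$ and $\bar D_n\to p$, for all $\gamma>0$ and all $z_0$;*
- (c) *$\liminf_j\,(f(a_j)+g(b_j))\ge p$ whenever $\|a_j-b_j\|\to0$ and $\|a_j-b_j\|\,\|b_j\|$ is bounded;*
- (d) *$(\star)$ is satisfied by a sequence with $\|a_n^*\|=o(\sqrt n)$ and $\|a_n^*+b_n^*\|=o(1/\sqrt n)$.*

*If they hold, the means $(\bar x_n^*,\bar y_n^*)$ form a sequence as in* (d). *If they fail, then $\liminf P_n<p$ for all $\gamma$ and $z_0$.*

*Proof* Statements (c) and (d) are unchanged when $f$ and $g$ are multiplied by $\gamma$, so the normalization $\gamma=1$ is legitimate.

[(a) ⇒ (d)] By (3.4), $\limsup\|z_n\|^2/(2n)\le f(a)+g(a)-p$ for every $a$ in both domains. Hence $z_n=o(\sqrt n)$ and $\mu_n\to0$. By (3.2) and (3.3), $\liminf\mathcal D(\bar x_n^*,\bar y_n^*)\ge p$. Now (3.1) shows that the means satisfy (d).

[(d) ⇒ (c)] We may assume that $a_j\ne b_j$ for all $j$. Apply (2.1) to $(a_j,b_j)$ and $(a_n^*,b_n^*)$, with $n=\lceil\|a_j-b_j\|^{-2}\rceil$. Both inner products tend to zero as $j\to\infty$.

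[(c) ⇒ (b)] Applying (c) to approximate minimizers in (1.1), and using (2.3), we get $\varphi_t(\sigma)\to p$ for every $\sigma>0$. By Lemma 2, $\mu_n\le M$ for some $M$. Then (3.2) gives $\liminf\bar P_n\ge p$, and $\limsup\bar D_n\le p+2\sigma M$ for every $\sigma>0$. Together with (3.3), this proves (b).

The implication [(b) ⇒ (a)] is trivial. Finally, (3.4) always gives $\limsup\bar P_n\le p$. So if (a) fails, then $\liminf P_n\le\liminf\bar P_n<p$. □

*Remark 1* Inequality (3.4) is essentially known [7, 18]. If $p=d\in\mathbb R$, then (c) follows from (2.1) with $b^*=-a^*$, and we recover the convergence of the means in [18, Lemma 5]. Condition (c) is weaker than strong duality, because it ignores the pairs for which $\|a-b\|\,\|b\|$ is large.

## 4 Orbits of Semialgebraic Firmly Nonexpansive Mappings

We shall build an approximate orbit one term at a time. The next lemma guarantees that the construction stops. We write $u\asymp v$ if $u(t)/v(t)$ has a finite nonzero limit as $t\to\infty$.

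**Lemma 3** *Let $\phi:\,]0,\infty[\times\mathbb R^N\to\mathbb R$ be semialgebraic. Let $\beta_0>\beta_1>\cdots$ be an infinite sequence of positive rationals, let $q_j\in\mathbb R^N$, and put $Q_n(t)=\sum_{j<n}q_jt^{\beta_j}$. Then $\phi(t,Q_n(t))\asymp t^{\beta_n}$ cannot hold for all $n$.*

*Proof* Suppose that it does. The subspaces $\operatorname{span}\{q_j:j\ge n\}$ decrease, so they equal a fixed subspace $E$ from some index $n_0$ on. Replace $\phi$ by $(t,q)\mapsto\phi(t,Q_{n_0}(t)+q)$, with $q\in E$, and discard the first $n_0$ terms. We may thus assume that every tail of $(q_j)$ spans $\mathbb R^N$. Put $\beta=\lim\beta_j$.

Let $\mathcal R$ be the ring of finite real linear combinations of rational powers of $t$. Call a polynomial $\Pi\in\mathcal R[q]$ *stable* if there are $n$, $c\ne0$, $\nu\in\mathbb Q$ and $\varepsilon>0$ such that

$$\Pi\big(t,Q_n(t)+t^{\beta_n}q\big)=ct^\nu+O(t^{\nu-\varepsilon})$$

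uniformly for $q$ in bounded sets. The same $c,\nu,\varepsilon$ then work for every larger $n$.

We claim that every nonzero $\Pi$ is stable, and argue by induction on its degree in $q$. Degree zero is clear. If the degree is positive, the nonzero first partial derivatives in $q$ are stable. Hence there are $m$, a vector $e\neq0$, $\nu\in\mathbb Q$ and $\varepsilon>0$ such that

$$\nabla_q\Pi\big(t,Q_m(t)+t^{\beta_m}q\big)=t^\nu e+O(t^{\nu-\varepsilon}) \tag{4.1}$$

uniformly for bounded $q$. Increase $m$ until $\beta_m-\varepsilon<\beta$. Integrating (4.1) along a segment gives, for $n>m$,

$$t^{-\nu}\Pi(t,Q_n(t))=t^{-\nu}\Pi(t,Q_m(t))+\sum_{m\le j<n}\langle e,q_j\rangle t^{\beta_j}+o(t^{\beta}).$$

The first term on the right contains only finitely many powers of $t$, whereas $\langle e,q_j\rangle\ne0$ for infinitely many $j$. Choose $j\ge m$ such that $\langle e,q_j\rangle\ne0$ and $t^{\beta_j}$ is absent from that first term. Put $n=j+1$. The leading exponent of $\Pi(t,Q_n(t))\in\mathcal R$ is then at least $\nu+\beta_j$. On the other hand, (4.1) gives

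$$\Pi\big(t,Q_n(t)+t^{\beta_n}q\big)-\Pi(t,Q_n(t))=O(t^{\nu+\beta_n})$$

uniformly for bounded $q$. Since $\beta_n<\beta_j$, the polynomial $\Pi$ is stable. This proves the claim.

By (S2) there is an identity $\sum_i\Pi_i(t,q)\,\phi(t,q)^i=0$, where $i$ runs over a nonempty finite set and the $\Pi_i$ are nonzero polynomials. By the claim, $\Pi_i(t,Q_n(t))\asymp t^{\nu_i}$ for all large $n$, with $\nu_i$ independent of $n$. At $q=Q_n(t)$ the sum can vanish only if $\nu_i+i\beta_n=\nu_{i'}+i'\beta_n$ for some $i\ne i'$. This leaves finitely many possible values for $\beta_n$, a contradiction. □

**Theorem 2 (Expansion of the orbits)** *Let $T$ be a semialgebraic firmly nonexpansive mapping of a Euclidean space into itself, and let $r=I-T$. There are a finite (possibly empty) sum $v(t)=\sum_jc_jt^{\beta_j}$, with $\beta_j\in\mathbb Q\,\cap\,]0,1]$, and a semialgebraic curve $w$ such that*

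$$w(t)=v(t)+O(1),\qquad r(w(t))=-v'(t)+O(1/t). \tag{4.2}$$

*Moreover, every orbit $z_{n+1}=Tz_n$ satisfies*

$$z_n=v(n)+O(\log n),\qquad \|r(z_n)\|=O\Big(\frac{\|v(n)\|}{n}+\frac{\log n}{\sqrt n}\Big). \tag{4.3}$$

*Proof* Let $\phi(t,\cdot)$ be the distance function to the graph of the mapping $t\,r$. It is semialgebraic. Define the *defect* of a finite sum $v$ as $\phi\big(t,(v(t),-tv'(t))\big)$.

For $\theta>0$, the equation $t\,r(w)+\theta w=b$ can be written $w=(tTw+b)/(t+\theta)$. It therefore has a unique solution, which is $\theta^{-1}$-Lipschitz in $b$. Let $w_\theta$ be the semialgebraic curve defined by

$$t\,r(w_\theta)+\theta(w_\theta-v)=-tv'. \tag{4.4}$$

Suppose that the defect of $v$ is $O(t^\beta)$. Then there is $\tilde w=v+O(t^\beta)$ with $t\,r(\tilde w)=-tv'+O(t^\beta)$. This $\tilde w$ solves (4.4) up to $O(t^\beta)$, so the Lipschitz property gives

$$w_\theta-v=O(t^\beta). \tag{4.5}$$

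Suppose now that the defect is $\asymp t^\beta$ with $\beta>0$, and take $\theta=\beta$. By (4.5) and (S3), $w_\beta-v=ct^\beta+o(t^\beta)$ for some vector $c$. Put $\tilde v=v+ct^\beta$. Then $w_\beta=\tilde v+o(t^\beta)$ and, by (4.4), $t\,r(w_\beta)=-t\tilde v'+o(t^\beta)$. Thus $\tilde v$ has defect $o(t^\beta)$.

Start from $v=0$, whose defect is at most $t\|r(0)\|$, and repeat this step as long as the defect is unbounded. The exponents are rational, lie in $]0,1]$ and decrease strictly. By Lemma 3, applied with $q_j=(c_j,-\beta_jc_j)$, the process stops. We obtain a sum $v$ with bounded defect. By (4.4) and (4.5), the curve $w=w_1$ satisfies (4.2).

We have $v''=O(1/t)$ and, by (S3), $(w-v)'=O(1/t)$. Hence

$$w(n+1)-Tw(n)=w(n+1)-w(n)+r(w(n))=O(1/n).$$

The numbers $\Delta_n=\|z_n-w(n)\|$ therefore satisfy $\Delta_{n+1}\le\Delta_n+O(1/n)$. So $\Delta_n=O(\log n)$, which is the first part of (4.3). By (2.4),

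$$\Delta_{n+1}^2\le\Delta_n^2-\|r(z_n)-r(w(n))\|^2+O(n^{-1}\log n).$$

Thus $\sum_{1\le j\le n}\|r(z_j)-r(w(j))\|^2=O(\log^2n)$. Some $j\in[n/2,n]$ consequently satisfies $\|r(z_j)-r(w(j))\|=O(n^{-1/2}\log n)$. Since $\|r(z_n)\|\le\|r(z_j)\|$, the second part of (4.3) follows from (4.2). □

*Remark 2* The linear term of $v$ is the classical drift of Pazy [15] and of Baillon, Bruck and Reich [2], which is used in [14] to detect infeasibility. It vanishes when $p$ and $d$ are both finite, so it does not see a finite gap.

An expansion with logarithmic error was obtained by Bewley and Kohlberg [4] for the values of finite stochastic games. The idea of comparing an orbit with a tame curve of resolvents comes from that theory (see also [5]). The induction in Lemma 3 is modelled on Kaplansky's treatment of pseudo-convergent sequences [12]. For a related result on the exponents of series solutions of algebraic differential equations, see [11].

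## 5 The Limit of the Objective Values

In this section $X$ is Euclidean and $f,g$ are semialgebraic. By (S1) and (S3), the limit $\Phi(\sigma)=\lim_{t\to\infty}\varphi_t(\sigma)$ exists for every $\sigma>0$. The function $\Phi$ is convex and nonincreasing, and $d\le\Phi\le p<+\infty$. It is therefore either identically $-\infty$ or finite everywhere.

The second case occurs, in particular, when the dual problem is feasible. In that case we extend $\Phi$ continuously to $\sigma=0$ and define $\sigma_\gamma$ by (1.2).

**Theorem 3 (The value found by (DR))** *Let $X$ be Euclidean, and let $f,g\in\Gamma(X)$ be semialgebraic with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Let $\gamma>0$ and $z_0\in X$ be arbitrary.*

- (i) *If $\Phi\equiv-\infty$, then $P_n\to-\infty$.*
- (ii) *If $\Phi$ is finite, then $\|x_n-y_n\|=O(n^{-1/2}\log n)$, and*

$$\lim_n P_n=\lim_n\big(f(x_{n+1})+g(y_n)\big)=\Phi(\sigma_\gamma),$$

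$$\lim_nD_n=\Phi(\sigma_\gamma)+\frac{2\sigma_\gamma^2}{\gamma},\qquad \lim_n\frac{\|z_n\|}{\sqrt n}=2\sigma_\gamma .$$

*Proof* The mapping $T$ is semialgebraic. Let $v$ and $w$ be given by Theorem 2.

*Step 1: orbits growing faster than $\sqrt n$.* Suppose that $v$ has leading term $ct^\beta$, with $c\ne0$ and $\beta>1/2$. Then $\Phi\equiv-\infty$ by Lemma 2. By (4.2) and (4.3),

$$r_n=O(n^{\beta-1}),\qquad w(2n)-z_n=(2^\beta-1)z_n+o(n^\beta).$$

Monotonicity of $r$ gives

$$\langle r_n,w(2n)-z_n\rangle\le\langle r(w(2n)),w(2n)-z_n\rangle=-\big(\beta2^{\beta-1}(2^\beta-1)\|c\|^2+o(1)\big)n^{2\beta-1}.$$

Hence $\langle r_n,z_n\rangle\to-\infty$. By (2.6), $P_n\le D_n+\langle r_n,z_n\rangle$, and $D_n$ is bounded above by (3.5). So $P_n\to-\infty$.

*Step 2: the remaining orbits.* From now on $v(t)=O(\sqrt t)$. Applying (S3) to $w(t)$ and $x(w(t))$, we find vectors $\xi,\eta$ and $\delta\in\,]0,1/2[$ such that, at the point $w(t)$,

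$$x,\ y=\sqrt t\,\xi+O(t^{1/2-\delta}),\qquad x^*,\ -y^*=\sqrt t\,\eta+O(t^{1/2-\delta}). \tag{5.1}$$

Since $z_n-w(n)=O(\log n)$, the relations (5.1) also hold at $z_n$, with $t=n$. Put $\zeta=\xi+\eta$. Theorem 2 gives

$$\frac{z_n}{\sqrt n}\to\zeta,\qquad r(w(t))=-\frac{\zeta+o(1)}{2\sqrt t},\qquad r_n=O\Big(\frac{\log n}{\sqrt n}\Big). \tag{5.2}$$

Monotonicity of $\partial f$ gives $\langle x_n^*-x_0^*,x_n-x_0\rangle\ge0$, whence $\langle\xi,\eta\rangle\ge0$. Monotonicity of $\partial g$ gives the opposite inequality. So $\xi\perp\eta$.

The functions $P(w(t))$ and $D(w(t))$ are semialgebraic, so they have limits $P_\infty$ and $D_\infty$ in $[-\infty,+\infty]$. By (2.6),

$$D(w(t))-P(w(t))\to\tfrac12\|\zeta\|^2=\tfrac12\big(\|\xi\|^2+\|\eta\|^2\big). \tag{5.3}$$

Fix $M>\|\zeta\|$. For large $t$, (1.1) and (2.2) give

$$\varphi_{\sqrt t}(M)\le P(w(t)),\qquad D(w(t))\le\varphi_{\sqrt t}(1)+2M.$$

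Thus $P_\infty$ and $D_\infty$ are finite if $\Phi$ is finite, and equal $-\infty$ otherwise.

*Step 3: convergence of the values.* Let $(\hat x_n,\hat x_n^*)$ stand either for $(x_n,x_n^*)$ throughout, or for $(x_{n+1},x_{n+1}^*)$ throughout. By (2.5) and nonexpansiveness, in both cases $\|\hat x_n-y_n\|$ and $\|\hat x_n^*+y_n^*\|$ are at most $\|r_n\|$. Put

$$\hat P_n=\mathcal P(\hat x_n,y_n),\qquad \hat D_n=\mathcal D(\hat x_n^*,y_n^*),$$

$$A_n=-\sqrt n\,\langle\xi,\hat x_n^*+y_n^*\rangle,\qquad B_n=-\sqrt n\,\langle\eta,\hat x_n-y_n\rangle .$$

Both $A_n$ and $B_n$ are $O(\log n)$. The product of $\|r_n\|$ with an error term of (5.1) is $O(n^{-\delta}\log n)$, which tends to zero. The equality case of (2.1) therefore gives

$$\hat D_n-\hat P_n=A_n+B_n+o(1). \tag{5.4}$$

Fix $\tau,\rho>0$. Apply (2.1) first to $(\hat x_n,y_n)$ and the dual pair at $w(\tau^2n)$. Then apply it to the primal pair at $w(\rho^2n)$ and $(\hat x_n^*,y_n^*)$. Using (5.1), (5.2) and $\xi\perp\eta$, we obtain

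$$\hat P_n\ge D(w(\tau^2n))-\tau B_n-\frac{\|\xi\|^2}{2\tau}+o(1), \tag{5.5}$$

$$\hat D_n\le P(w(\rho^2n))+\rho A_n+\frac{\|\eta\|^2}{2\rho}+o(1). \tag{5.6}$$

If $\Phi\equiv-\infty$, then by (S3) $P(w(n))$ tends to $-\infty$ like a positive power of $n$. By (5.4) and (5.6), $\hat P_n\le P(w(n))+O(\log n)\to-\infty$. Together with Step 1, this proves (i).

Assume from now on that $\Phi$ is finite. Subtracting (5.5) from (5.6), and using (5.3) and (5.4), we get

$$\liminf_n\Big[(\tau-1)\Big(B_n-\frac{\|\xi\|^2}{2\tau}\Big)+(\rho-1)\Big(A_n-\frac{\|\eta\|^2}{2\rho}\Big)\Big]\ge0 .$$

Take $\rho=1$ and let $\tau$ approach $1$ from each side. This yields $B_n\to\|\xi\|^2/2$. In the same way $A_n\to\|\eta\|^2/2$. Now (5.5) and (5.6), with $\tau=\rho=1$, give

$$\liminf\hat P_n\ge\ell:=D_\infty-\|\xi\|^2,\qquad \limsup\hat D_n\le\ell':=P_\infty+\|\eta\|^2 .$$

By (5.3) and (5.4), $\ell'-\ell=\|\zeta\|^2/2=\lim(\hat D_n-\hat P_n)$. Hence $\hat P_n\to\ell$ and $\hat D_n\to\ell'$, for both choices of $\hat x_n$.

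*Step 4: identification of the limits.* Put $h_n=\lceil n^{1-\delta/2}\rceil$. Let $(a_n,b_n,a_n^*,b_n^*)$ be the average of $(x_{j+1},y_j,x_{j+1}^*,y_j^*)$ over $n\le j<n+h_n$. The differences in (2.5) telescope, so (5.1) gives

$$b_n=\sqrt n\,(\xi+o(1)),\qquad a_n-b_n=-\frac{\eta+o(1)}{2\sqrt n},$$

$$a_n^*=\sqrt n\,(\eta+o(1)),\qquad a_n^*+b_n^*=-\frac{\xi+o(1)}{2\sqrt n}.$$

By Jensen's inequality and Step 3, $\limsup\mathcal P(a_n,b_n)\le\ell$ and $\liminf\mathcal D(a_n^*,b_n^*)\ge\ell'$.

Put $\sigma_*=(\|\xi\|\,\|\eta\|/2)^{1/2}$. If $\sigma>\sigma_*$, there is $\theta>0$ with $\|\xi\|<\sigma\theta$ and $\|\eta\|/2<\sigma/\theta$. For large $n$, the pair $(a_n,b_n)$ is then admissible in (1.1) with $t=\theta\sqrt n$. Hence $\Phi(\sigma)\le\ell$, and by continuity $\Phi(\sigma_*)\le\ell$.

For arbitrary $\sigma,\theta>0$, apply (2.2) to $(a_n^*,b_n^*)$ with $t=\theta\sqrt n$. In the limit,

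$$\ell'\le\Phi(\sigma)+\sigma\big(\|\eta\|/\theta+\theta\|\xi\|/2\big).$$

Taking the infimum over $\theta$, and using continuity at $\sigma=0$, we get

$$\ell'\le\Phi(\sigma)+2\sigma\sigma_*,\qquad\forall\sigma\ge0. \tag{5.7}$$

Since $\ell'-\ell=\frac12(\|\xi\|^2+\|\eta\|^2)\ge2\sigma_*^2$, it follows that

$$\ell\ge\Phi(\sigma_*)\ge\ell'-2\sigma_*^2\ge\ell .$$

Thus $\ell=\Phi(\sigma_*)$, $\ell'=\ell+2\sigma_*^2$ and $\|\zeta\|=2\sigma_*$. Inequality (5.7) now reads

$$\Phi(\sigma)+\sigma^2\ge\Phi(\sigma_*)+\sigma_*^2+(\sigma-\sigma_*)^2 .$$

So $\sigma_*$ is the minimizer in (1.2), and (ii) is proved. □

For semialgebraic data, the criterion of Theorem 1 thus governs $P_n$ itself, and it takes a simpler form.

**Corollary 1 (Characterization of convergence to the primal value)** *Under the assumptions of Theorem 3, let $p\in\mathbb R$. The following statements are equivalent:*

- (a) *$P_n\to p$ for some $\gamma$ and some $z_0$;*
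- (b) *$P_n\to p$ and $x_n-y_n\to0$, for all $\gamma$ and all $z_0$;*
- (c) *$\Phi\equiv p$;*
- (d) *the net in $(\star)$ can be chosen so that $\|a_i^*\|\,\|a_i^*+b_i^*\|\to0$.*

*Proof* Theorem 1 gives [(a) ⇒ (d)], Theorem 3 gives [(c) ⇒ (b)], and [(b) ⇒ (a)] is trivial. Assume (d), and put

$$\rho_i=\varepsilon_i+(1+\|a_i^*\|)\|a_i^*+b_i^*\|,\qquad t_i=(1+\|a_i^*\|)/\sqrt{\rho_i}.$$

Then $\rho_i\to0$ and $t_i\to\infty$. By (2.2), $\varphi_{t_i}(\sigma)\ge p-\rho_i-2\sigma\sqrt{\rho_i}$, and (c) follows. □

*Remark 3* Suppose that $\Phi$ is finite, and write $\ell(\gamma)=\Phi(\sigma_\gamma)$. Strong convexity in (1.2) gives

$$2(\sigma_\gamma-\sigma_{\gamma'})^2\le(\gamma'-\gamma)\big(\ell(\gamma)-\ell(\gamma')\big).$$

Hence $\ell$ is nonincreasing and continuous. By (3.5) we also have $d\le\lim P_n\le\lim D_n\le p$, so the limiting primal and dual objectives appear in the order opposite to weak duality. The numbers $f(x_{n+1})+g(y_n)$ in Theorem 3 are the objective values of the alternating direction method of multipliers for the constraint $x=y$ (see [9]).

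## 6 The Proximal Method of Multipliers in the Absence of CQ's

Let $U$ and $V$ be Hilbert spaces, and let $F\in\Gamma(U\times V)$ satisfy $p=\inf F(0,\cdot)\in\mathbb R$. This is the perturbational model of [8, Theorem 1]. It contains the composite problems of [8, Section 4], through perturbations of the form $k(\mathcal H(s)+u)$. We consider the proximal method of multipliers [17] in the form

$$(u_n,s_{n+1})=\operatorname*{argmin}_{u,s}\Big\{F(u,s)+\langle\lambda_n,u\rangle+\frac{\|u\|^2+\|s-s_n\|^2}{2\gamma}\Big\},\qquad \lambda_{n+1}=\lambda_n+\frac{u_n}\gamma. \tag{6.1}$$

**Proposition 1 (The value found by (6.1))** *The Cesàro means of $F(u_n,s_{n+1})$ tend to $p$ if and only if there is a sequence $(u_n^*,s_n^*)$ such that*

$$\limsup_nF^*(u_n^*,s_n^*)\le-p,\qquad \|u_n^*\|=o(\sqrt n),\qquad \|s_n^*\|=o(1/\sqrt n).$$

*If $U$ and $V$ are Euclidean and $F$ is semialgebraic, then $F(u_n,s_{n+1})$ has the limit given for $P_n$ in Theorem 3, where*

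$$\Phi(\sigma)=\lim_{t\to\infty}\ \inf\{F(u,s):\|u\|\le\sigma/t,\ \|s\|\le\sigma t\}. \tag{6.2}$$

*Proof* Take $f=F$ and $g=i_{\{0\}\times V}$. Then (6.1) is (DR), with $z_n=(-\gamma\lambda_n,s_n)$, $x_n=(u_n,s_{n+1})$ and $P_n=F(u_n,s_{n+1})$. Since $g^*=i_{U\times\{0\}}$, the first assertion is Theorem 1.

For $0<\sigma'<\sigma$ and large $t$, the infimum in (6.2) lies between $\varphi_t(\sigma)$ and $\varphi_t(\sigma')$. Letting $t\to\infty$ and then $\sigma'\uparrow\sigma$ proves (6.2), and Theorem 3 applies. □

Every continuous, convex, nonincreasing semialgebraic function $\psi:\mathbb R_+\to\mathbb R$ occurs as a gap profile. It suffices to take $F(u,s)=\psi(\sqrt{us})$ on $\mathbb R^2_+$, and $F=+\infty$ elsewhere.

The next example disproves the conjecture of [18] in a strong form.

**Example 1 (Convergence to a solution despite a gap)** On $\mathbb R^2$ consider the semialgebraic function

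$$F(u,s)=\max\Big\{-1,\ \sup_{\lambda\ge1}\big(-\lambda u-\lambda^{-1}-s\lambda^{-4}\big)\Big\}.$$

We have $F(0,\cdot)\ge0=F(0,0)$, so $p=0$. Moreover $F\ge-1$, and for each $u>0$ we have $F(u,s)=-1$ when $s$ is large. So $d=-1$. We claim that, for every $\gamma$ and every starting point, $x_n$ converges to a solution and $P_n\to p$.

We first construct one orbit. Let $s_0=0$ and $\lambda_0=\max\{3,\gamma^2\}$. Given $(\lambda_n,s_n)$, the intermediate value theorem provides $\lambda>\lambda_n$ with

$$\gamma(\lambda-\lambda_n)=\lambda^{-2}+4(s_n+\gamma\lambda^{-4})\lambda^{-5}.$$

Put $\lambda_{n+1}=\lambda$, $u_n=\gamma(\lambda-\lambda_n)$ and $s_{n+1}=s_n+\gamma\lambda^{-4}$. Since $u_n\ge\lambda_{n+1}^{-2}$, we get $\lambda_n\to\infty$ and

$$s_{n+1}-s_n\le\gamma^2\big(\lambda_n^{-1}-\lambda_{n+1}^{-1}\big).$$

Hence $0\le s_n\le1$. At the point $(u_n,s_{n+1})$, the expression under the supremum is concave in $\lambda$ and stationary at $\lambda_{n+1}$. Its value there is

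$$-2\lambda_{n+1}^{-1}-5s_{n+1}\lambda_{n+1}^{-4}>-1.$$

So $(-\lambda_{n+1},-\lambda_{n+1}^{-4})\in\partial F(u_n,s_{n+1})$, which is the optimality condition for (6.1). We have obtained an orbit with $(s_n)$ bounded and $P_n\to0$.

By Corollary 1, $u_n\to0$ and $P_n\to0$ on every orbit. Two orbits with the same $\gamma$ stay a bounded distance apart, so $(s_n)$ is always bounded. It is also nondecreasing, because $F$ is nonincreasing in $s$. Thus $x_n\to(0,s_\infty)$ for some $s_\infty$, and $F(0,s_\infty)=0$ by lower semicontinuity.

**Example 2 (Semialgebraicity cannot be dropped)** Let $\theta$ be a concave, increasing, piecewise affine function on $\mathbb R_+$ with $\theta(0)=0$, such that $c_n=\theta(n)/\sqrt n$ satisfies $\liminf c_n=0$ and $\limsup c_n=\infty$. Such a function is obtained by taking successive pieces with sufficiently small slopes and sufficiently great lengths.

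On $\mathbb R_+^2$ put $F(u,s)=\max\{-1,-u\,\theta(s/u)\}$ for $u>0$, and $F(0,s)=0$. Put $F=+\infty$ elsewhere. The function $u\,\theta(s/u)$ is concave, positively homogeneous and nondecreasing in each variable, and it extends continuously by zero to $u=0$. Thus $F\in\Gamma(\mathbb R^2)$, $p=0$, $d=-1$, and

$$-2\sigma c_n\le\varphi_{\sqrt n}(\sigma)\le\max\{-1,-\sigma c_n\}.$$

Let $\gamma=1$. By Lemma 2, $\mu_n\le M$ for some $M$. Lemma 1 then gives, for every $\sigma>0$,

$$-2Mc_n\le\bar P_n\le\max\{-1,-\sigma c_n\}+2\sigma M+o(1).$$

Hence $\limsup\bar P_n=p$ and $\liminf\bar P_n=d$. Even the means oscillate across the whole gap.

## 7 Semidefinite Optimization without CQ's

Let $X$ be the space of symmetric matrices of a given order, with the trace inner product, and let $K$ be the positive semidefinite cone. Let $\mathcal A=F_0+\mathcal L$, where $\mathcal L$ is a linear subspace. We consider

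$$\text{(SDP)}\qquad\text{minimize }\langle C,Y\rangle\quad\text{s.t. } Y\in K\cap\mathcal A,$$

and apply (DR) to $f=i_K$ and $g=\langle C,\cdot\rangle+i_{\mathcal A}$. The dual problem is to maximize $\langle C-Z,F_0\rangle$ over $Z\in K\cap(C+\mathcal L^\perp)$. We assume that both problems are feasible. By Theorem 3, $P_n$ then converges to $\ell(\gamma)=\Phi(\sigma_\gamma)\in[d,p]$.

In the examples we use the fact that $Y+\varepsilon I\succeq0$ whenever $\operatorname{dist}(Y,K)\le\varepsilon$.

**Example 3 (The step size selects the value)** Minimize $-s_1$ subject to

$$Y=\begin{pmatrix}0&s_1\\ s_1&s_2\end{pmatrix}\oplus(1-s_1)\succeq0 .$$

Here $p=0$, and the last diagonal entry shows that $d\ge-1$. If $\|Y\|\le\sigma t$ and $\operatorname{dist}(Y,K)\le\sigma/t$, then $s_1^2\le\sigma^2(1+t^{-2})$ and $s_1\le1+\sigma/t$. Conversely, let $0<s_1<\min\{\sigma,1\}$ and $s_2=s_1t$. Then $\|Y\|\le\sigma t$ for large $t$, and adding $s_1/t$ to the first diagonal entry puts $Y$ in $K$.

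Therefore $\Phi(\sigma)=-\min\{\sigma,1\}$, $d=-1$, and

$$\lim_nP_n=-\min\{\gamma/2,\,1\}.$$

**Example 4 (A semidefinite counterexample to the conjecture)** Minimize $-s_1$ subject to

$$Y=\begin{pmatrix}0&s_1\\ s_1&s_2\end{pmatrix}\oplus\begin{pmatrix}0&s_2\\ s_2&s_3\end{pmatrix}\oplus(1-s_1)\succeq0 .$$

Again $p=0$ and $d\ge-1$. For $(s_1,s_2,s_3)=(1,j,j^3)$ we have $Y+j^{-1}I\succeq0$, so $d=-1$.

With $\varepsilon=\operatorname{dist}(Y,K)$, we have $s_2^2\le\varepsilon(s_3+\varepsilon)$ and $s_1^2\le\varepsilon(s_2+\varepsilon)$. If $\varepsilon\to0$ while $\varepsilon\|Y\|$ stays bounded, then $s_2$ stays bounded, and so $s_1\to0$. Thus $\Phi\equiv0$. By Corollary 1, $x_n-y_n\to0$ and $P_n\to p$ for every step size and every starting point, although $p-d=1$.

The conjecture does hold for the least degenerate programs. Following Sturm [19], the system $K\cap\mathcal A$ has *singularity degree at most one* if there is $E\in K$, possibly zero, which is orthogonal to $\mathcal A$ and such that $\mathcal A$ meets the relative interior of the face $\mathcal F=K\cap E^\perp$.

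**Proposition 2 (Programs of singularity degree one)** *Assume that* (SDP) *and its dual are feasible, and that $d<p$.*

- (i) *If the primal system has singularity degree at most one, there is $\kappa$ such that $\ell(\gamma)\ge p-\kappa\gamma$ for all $\gamma>0$.*
- (ii) *If the dual system has singularity degree at most one, there is $\kappa$ such that $\ell(\gamma)\le d+\kappa/\gamma$ for all $\gamma>0$. Moreover, $\ell(\gamma)<p$ for all $\gamma>0$.*
- (iii) *If both systems have singularity degree at most one, every number in $]d,p[$ equals $\lim P_n$ for some $\gamma$.*

*Proof* (i) We first show that there is $c$ such that

$$\langle C,Y\rangle\ge p-c\Big(\|W-Y\|+\sqrt{\|W-Y\|\,\|W\|}\Big),\qquad\forall\,W\in K,\ Y\in\mathcal A. \tag{7.1}$$

Since $K\cap\mathcal A=\mathcal F\cap\mathcal A$, Fenchel's duality theorem under the relative interior condition [16, Theorem 31.1] provides a matrix $Z$ such that $\langle Z,\cdot\rangle\ge0$ on $\mathcal F$ and $\langle C-Z,\cdot\rangle\ge p$ on $\mathcal A$. Hence

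$$\langle C,Y\rangle\ge p-\|Z\|\operatorname{dist}(Y,\mathcal F).$$

Choose an orthonormal basis in which $E=0\oplus E_2$ with $E_2\succ0$. Since $\langle E,W\rangle=\langle E,W-Y\rangle$, we have $\operatorname{Tr}W_{22}=O(\|W-Y\|)$. Positive semidefiniteness gives $\|W_{22}\|\le\operatorname{Tr}W_{22}$ and $\|W_{12}\|^2\le\operatorname{Tr}W_{11}\operatorname{Tr}W_{22}$. As $W_{11}\oplus0\in\mathcal F$, inequality (7.1) follows.

By (7.1), $\Phi(\sigma)\ge p-c\sigma$. Comparing $\sigma_\gamma$ with $0$ in (1.2) gives $\sigma_\gamma^2\le\gamma(p-\ell(\gamma))\le\gamma c\,\sigma_\gamma$. So $\sigma_\gamma\le c\gamma$ and $\ell(\gamma)\ge p-c^2\gamma$.

(ii) The number $\mathcal D(a^*,b^*)$ equals $\langle C-b^*,F_0\rangle$ if $-a^*\in K$ and $b^*\in C+\mathcal L^\perp$, and is $-\infty$ otherwise. Applied to the dual problem, (7.1) therefore reads

$$\mathcal D(a^*,b^*)\le d+c\Big(\|a^*+b^*\|+\sqrt{\|a^*+b^*\|\,\|a^*\|}\Big).$$

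We apply this to $(\bar x_n^*,\bar y_n^*)$. For a general step size, (3.1) becomes $\gamma\|\bar x_n^*\|\le\mu_n\sqrt n$ and $\gamma\|\bar x_n^*+\bar y_n^*\|\le\mu_n/\sqrt n$. Theorem 3 gives $\mu_n\to2\sigma_\gamma$. Since $\bar D_n\le\mathcal D(\bar x_n^*,\bar y_n^*)$, we obtain

$$\ell(\gamma)+2\sigma_\gamma^2/\gamma\le d+2c\,\sigma_\gamma/\gamma .$$

Hence $\ell(\gamma)\le d+c^2/(2\gamma)$. In particular $\ell(\gamma)<p$ for large $\gamma$, and then for all $\gamma$ by Corollary 1.

(iii) This follows from (i), (ii) and the continuity of $\ell$ (Remark 3). □

*Remark 4* The closest earlier results concern other algorithms. Tsuchiya, Lourenço, Muramatsu and Okuno [20] show that the modified objective values of certain infeasible interior-point methods converge to a number between $d$ and $p$. In [21] they fill the gap by perturbing the data when both singularity degrees are one, and Proposition 2(iii) is a counterpart for (DR) with the data unperturbed. The block estimate behind (7.1) goes back to [19]. Level-set methods under a duality gap are studied in [10], and augmented Lagrangian methods for problems without multipliers or feasible points in [1].
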